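# A Sharp Recovery Threshold for Soft Cycle Truncation of Comparison Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise evaluation of large language models (LLMs) produces comparison graphs that may contain directed cycles, and one remedy is to discard the graphs with too many of them. Huang, Sun and Yang analyzed this remedy for $n$ models and a judge that is correct with probability $\frac12+p$. In units of $\log n/\log\frac1{1-4p^2}$, majority vote needs $4$ graphs without truncation and $2$ when only triangle-free graphs are kept. They left open the trade-off when up to $N$ directed triangles are allowed. We determine it for every $0\le N\le\binom n3$: if $p(1-2p)=n^{-o(1)}$, majority vote has a sharp threshold at
$$t=\frac{\log(n^2+nN)}{\log\frac1{1-4p^2}}$$
retained graphs. For $N=n^\gamma$ the constant is therefore $\max\{2,1+\gamma\}$. We also prove that the best constant over all estimators is $2$ for every $N$, and that an insertion rule as fast as majority vote attains it.

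## 1 Introduction

A common way to rank LLMs is to let a judge compare their responses two at a time [ZCS+23]. Each prompt yields a directed graph on the models, and the graphs are merged into a ranking. The judgments are often intransitive [XRRK25], so a single graph need not agree with any ranking.

Huang, Sun and Yang [HSY26] proposed generating many graphs by prompt perturbation and keeping those with few short cycles. Their theory treats two extreme rules, keeping every graph and keeping only transitive graphs. The second rule halves the number of retained graphs that majority vote needs. Their procedure itself operates between these extremes, and they pose the intermediate case as an open problem [HSY26, Section 5.2]:

*How many graphs are needed for exact recovery when each retained graph may contain up to $N$ directed triangles?*

Both extremes have explicit laws. Without truncation the edges are independent, and with $N=0$ the graph is a Mallows permutation. In between, the edges are coupled by a global constraint whose probability can be as small as $e^{-\Theta(n^2)}$. We answer the question by analyzing this conditional law directly.

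### 1.1 Related Work

**Cycle truncation.** The closest work is [HSY26], whose Theorems 1–3 give the two endpoint thresholds. Their negative results also assume $t\le n^{\epsilon/2}$, so their constants are sharp when $p=n^{-o(1)}$. Our use of disjoint adjacent pairs comes from their lower bound for the Mallows model.

**Directed triangles.** Kendall and Babington Smith [KB40] introduced the triangle count as a measure of consistency. Pokharel et al. [PFFD26] apply it to LLM judges, and Chatterjee and Bhattacharya [CB26] find its limiting distribution in inhomogeneous random tournaments. Fox and Sudakov [FS08] proved that a tournament with $N$ directed triangles becomes transitive after $O(\sqrt{nN})$ edge reversals. We use this fact and include a short proof.

**Noisy sorting.** Braverman and Mossel [BM09] give algorithms for both endpoint models. Their analysis uses insertion and a union bound over permutations, as does our Theorem 3. Caragiannis, Procaccia and Shah [CPS16] show that logarithmically many Mallows samples are necessary and sufficient for exact recovery. Mao, Weed and Rigollet [MWR18] obtain minimax rates for independent comparisons.

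### 1.2 Our Contribution

Our main result, Theorem 1, locates the majority threshold at every truncation level. For fixed $p$ it does so to within $O(\log\log n)$ samples. Theorem 3 gives the threshold for the best estimator. The leading constants, in units of $\log n/\log\frac1{1-4p^2}$, are as follows.

| Triangles allowed | Majority vote | Best estimator |
|---|---|---|
| $N=0$ | $2$ [HSY26] | $2$ [HSY26] |
| $1\le N\le n$ | $2$ | $2$ |
| $N=n^\gamma$, $1<\gamma<3$ | $1+\gamma$ | $2$ |
| no truncation | $4$ [HSY26] | $2$ |

The upper bounds rest on a comparison inequality showing that truncation preserves the relevant Chernoff bounds. The lower bound for majority vote rests on an anticoncentration estimate for the triangle count under the conditional law.

## 2 Statistical Models

A comparison graph is a tournament on $\{1,\dots,n\}$. For the analysis, we label the models so that the latent ranking $\pi^*$ is $1\succ\dots\succ n$, and we write $G^*$ for its transitive tournament.

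Set $x_{ij}=1$ if $i\to j$ and $x_{ij}=-1$ otherwise. For $i<j$, the pair $(i,j)$ has *length* $j-i$, and the edge $j\to i$ is *backward*. Let $b(G)$ be the number of backward edges and $T(G)$ the number of directed triangles. The *score* $s_i$ is the out-degree of $i$.

Under the untruncated law $\mathbb P$, each edge is backward independently with probability $\frac12-p$, where $0<p<\frac12$. We use the parameters
$$\rho=\tfrac12-p,\qquad q=\frac{1-2p}{1+2p}=e^{-2h},\qquad I=\log\frac1{1-4p^2},\qquad \theta=e^{-I/2},\qquad \Lambda=\frac{\log n}{pq}.$$
Thus $\mathbb P[x_{ij}=\pm1]=\frac12\theta e^{\pm h}$ for $i<j$.

## 3 Methods

### 3.1 Graph Truncation

For an integer $0\le N\le\binom n3$, soft truncation keeps a graph exactly when $T(G)\le N$. A retained graph has law
$$\mathbb P_N[G]=\frac{q^{b(G)}\mathbf 1\{T(G)\le N\}}{Z_N},\qquad Z_N=\sum_{G:\,T(G)\le N}q^{b(G)}.$$
The choice $N=\binom n3$ means no truncation. We observe $t\ge1$ independent graphs $G_1,\dots,G_t$ from $\mathbb P_N$ and use the same symbol for their joint law. The parameters $p$, $N$ and $t$ may all depend on $n$.

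### 3.2 Ranking

Let $S_{ij}=\sum_{k=1}^t x_{ij}(G_k)$. We consider three estimators, each with arbitrary tie-breaking.

**Majority vote.** The graph $\tilde G$ contains $i\to j$ when $S_{ij}>0$.

**Maximum likelihood.** The ranking $\hat\pi_{\rm MLE}$ maximizes the sum of $S_{ij}$ over all $i$ ranked above $j$. This is Kemeny's rule. It is the MLE for every $N$, because the normalizing constant does not depend on the latent ranking.

**Insertion.** The ranking $\hat\pi_{\rm ins}$ is built by adding the models to a list in an order fixed in advance. Each new model $v$ goes into a position that maximizes
$$\sum_{w\text{ above }v}S_{wv}+\sum_{w\text{ below }v}S_{vw}.$$
With prefix sums, the total time is $O(tn^2)$. Neither $p$ nor $N$ has to be known.

## 4 Theoretical Analyses

We begin with majority vote.

**Theorem 1.** *Let $0<p<\frac12$ and $0\le N\le\binom n3$.*

*(a) For $n\ge8$ and every $t\ge1$,*
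$$\mathbb P_N[\tilde G\ne G^*]\le\min\Big\{n^2,\;3\Lambda^3\sqrt{n^2+nN}\Big\}\,e^{-tI/2}.$$

*(b) If $tI\le\log(n^2+nN)-120\log\Lambda$, then $\mathbb P_N[\tilde G=G^*]=o(1)$ as $n\to\infty$. If also $N\ge n\Lambda^{110}$, then $\tilde G$ contains a directed triangle with probability $1-o(1)$.*

*(c) Without truncation, if $q=n^{-o(1)}$ and $tI\le(4-\epsilon)\log n$ for a constant $\epsilon>0$, then $\tilde G$ contains a directed triangle with probability $1-o(1)$, however small $p$ is.*

Appendices A.2 and A.3 contain the proof. We have not optimized the powers of $\Lambda$. Part (c) removes the restriction $t\le n^{\epsilon/2}$ from [HSY26, Theorem 1].

When $pq=n^{-o(1)}$ we have $\log\Lambda=o(\log n)$, so parts (a) and (b) match and give the full trade-off.

**Corollary 2.** *Suppose $pq=n^{-o(1)}$ and $N+1=n^{\gamma+o(1)}$ with $0\le\gamma\le3$. Let $c_\gamma=\max\{2,1+\gamma\}$. For every constant $\epsilon>0$,*
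$$\mathbb P_N[\tilde G=G^*]\longrightarrow\begin{cases}1&\text{if }t\ge(c_\gamma+\epsilon)\log n/I,\\[2pt]0&\text{if }t\le(c_\gamma-\epsilon)\log n/I.\end{cases}$$

The length scale behind this result is
$$L=\sqrt{N/n}.$$
Randomizing all pairs of length at most $L$ creates on the order of $nL^2=N$ triangles. One therefore expects about $n(1+L)$ pairs to keep their original noise level. Majority vote reverses each such pair with probability about $\theta^t$, which suggests the threshold $n(1+L)\theta^t\approx1$. The main work is to show that the conditional law does leave this many fixed pairs almost unaffected.

We next ask whether another estimator can do better.

**Theorem 3.** *Let $0<p<\frac12$ and $0\le N\le\binom n3$.*

*(a) For every $t\ge1$,*
$$\mathbb P_N[\hat\pi_{\rm ins}\ne\pi^*]\le\frac{2n\theta^t}{1-\theta^t},\qquad \mathbb P_N[\hat\pi_{\rm MLE}\ne\pi^*]\le(1-\theta^t)^{-n}-1.$$
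*Both bounds tend to zero if $tI-2\log n\to\infty$.*

*(b) Suppose $q=n^{-o(1)}$ and $tI\le(2-\epsilon)\log n$ for a constant $\epsilon>0$. If the latent ranking is uniformly random, every estimator recovers it with probability $o(1)$. The same holds if truncation is replaced by any rule that accepts each graph with a probability depending only on its isomorphism class.*

The proof is in Appendix A.4. Without truncation, part (a) is a routine union bound. It extends to every $N$ through the following inequality, which is also used in both directions of Theorem 1.

**Proposition 4.** *For every $N$ and every set $F$ of pairs $(i,j)$ with $i<j$,*
$$\mathbb E_N\exp\Big(-h\sum_{e\in F}x_e\Big)\le\theta^{|F|}.$$
*Consequently $\mathbb P_N\big[\sum_{e\in F}S_e\le0\big]\le\theta^{t|F|}$, and each edge is backward with $\mathbb P_N$-probability at most $\rho$.*

**Remark 1 (Cost in raw samples).** As in [HSY26], $t$ counts retained graphs. The acceptance probability is $(\frac12+p)^{\binom n2}Z_N$, and Lemma 6 with (4) below gives $0\le\log Z_N\le n\Lambda(1+4L)$. In the setting of Corollary 2 with $\gamma<3$, this probability is $(\frac12+p)^{(1-o(1))\binom n2}$. For fixed $p$, lowering the majority constant by any fixed amount therefore costs $e^{\Theta(n^2)}$ raw graphs in this model.

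## 5 Discussion and Future Directions

Allowing up to $n$ triangles costs majority vote nothing at first order. Beyond that point, its threshold grows linearly in $\log N$. The optimal threshold does not move, so in this model the first-order gain from truncation can also be had by changing the aggregation rule. This conclusion concerns prompts that share one noise level. Three questions remain open.

- *Very weak judges.* For polynomially small $p$, Theorem 3 stays sharp, and so do the two endpoint thresholds for majority vote. Our bounds for intermediate $N$ no longer match.
- *Longer cycles.* The procedure of [HSY26] also penalizes 4-cycles. Our proofs rely on the triangle count being a function of the scores, which the 4-cycle count is not.
- *Prompts of unequal quality.* If $p$ varies across prompts, cycle counts carry information about which graphs to trust, and truncation may have further benefits.

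## A Proof of Theorems

Implied constants are absolute. For $n\ge8$ we use the elementary bounds
$$\Lambda\ge2\log n\ge4,\qquad \max\{1/p,1/q,1/\rho\}\le\Lambda,\qquad \min\{h,1-q\}\ge2p,\qquad I\ge4p^2.$$

### A.1 Proof of Proposition 4

Every transitive triple has exactly one vertex that beats the other two. This gives the identity of [KB40]:
$$T(G)=\binom n3-\sum_i\binom{s_i}2.\tag{1}$$
In particular, reversing an edge $v\to w$ changes $T$ by $s_v-s_w-1$.

Fix $i<j$. A *route* is a directed path with one or two edges whose ends are $i$ and $j$. Its *sign* is $+1$ if it starts at $i$ and $-1$ otherwise. Distinct routes share no edge, and their signs add up to $s_i-s_j$. Reversing a route changes neither $s_i+s_j$ nor any other score.

Let $\mathcal F_{ij}$ record the routes as undirected paths, together with the orientations of all edges not on a route. Given $\mathcal F_{ij}$, identity (1) says that $T$ equals a constant minus $(s_i-s_j)^2/4$. Hence there is an $\mathcal F_{ij}$-measurable $r\ge0$ such that
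$$T\le N\iff|s_i-s_j|\ge r.\tag{2}$$

Let $\xi_M$ denote a sum of $M\ge0$ independent fair signs.

**Lemma 5.** *For integers $x,m\ge0$,*
$$\Pr[m+\xi_M=-x]\le e^{-2xm/(M+1)}\Pr[m+\xi_M=x],\qquad \Pr[m+\xi_M=0]\le\frac1{m+1}.$$

*Proof.* Put $g(y)=\Pr[\xi_M=y]$. For $0\le y\le M$ with the parity of $M$,
$$\frac{g(y+2)}{g(y)}=\frac{M-y}{M+y+2}\le e^{-2(y+1)/(M+1)}.$$
So $g(y)e^{y^2/(2M+2)}$ is nonincreasing in $|y|$ on each parity class. Comparing $y=x+m$ with $y=x-m$ gives the first claim. For the second, each of the $m+1$ points $-m,-m+2,\dots,m$ has probability at least $g(m)$. ∎

*Proof of Proposition 4.* Let $Q_F$ be the product law in which the pairs of $F$ are fair and all other pairs follow $\mathbb P$. Then
$$\mathbb E_N\exp\Big(-h\sum_{e\in F}x_e\Big)=\theta^{|F|}\,\frac{Q_F[T\le N]}{Q_\emptyset[T\le N]}.$$
By induction on $|F|$, it suffices to show that removing a longest pair $(i,j)$ from $F$ does not decrease $Q_F[T\le N]$.

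Under $Q_F$, the route signs are independent given $\mathcal F_{ij}$. We check that a route through a vertex $k$ has odds at least $1$ in favor of the sign $+1$.

- If $i<k<j$, the odds are $1$, $q^{-1}$ or $q^{-2}$.
- If $k<i$, the pair $(k,j)$ is longer than $(i,j)$ and so lies outside $F$. The odds are $q^{-1}$ if $(k,i)\in F$, and $1$ otherwise.
- If $k>j$, then $(i,k)\notin F$ for the same reason. The odds are $q^{-1}$ if $(j,k)\in F$, and $1$ otherwise.

A sign with nonnegative mean is a mixture of the constant $+1$ and a fair sign. Given $\mathcal F_{ij}$, the sum $Y$ of the signs of the two-edge routes is therefore a mixture of variables $m+\xi_M$ with $m\ge0$. By Lemma 5, each value $y\ge0$ is at least as likely as $-y$.

The function $\psi(y)=\mathbf 1\{|y+1|\ge r\}-\mathbf 1\{|y-1|\ge r\}$ is odd, and it is nonnegative for $y\ge0$. Hence $\psi(Y)$ has nonnegative conditional mean. Since $x_{ij}$ is independent of $(\mathcal F_{ij},Y)$, relation (2) gives
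$$Q_F[T\le N\mid x_{ij}=1]\ge Q_F[T\le N\mid x_{ij}=-1].$$
Removing $(i,j)$ from $F$ leaves these two conditional probabilities unchanged and puts more weight on the first. This completes the induction.

The bound on $\sum_{e\in F}S_e$ follows from Markov's inequality and the independence of the samples. Finally, $\mathbb E_Ne^{-hx_e}$ is a strictly increasing function of $\mathbb P_N[x_e=-1]$, and it equals $\theta$ when that probability is $\rho$. ∎

### A.2 Proof of Theorem 1(a)

We first bound the expected number of backward edges. The last assertion of the next lemma is the result of [FS08], with an explicit constant.

**Lemma 6.** *Order the vertices of a tournament in any way, and let $W$ be the total length of the edges that are backward in this order. Then $T\le W$. If the order is by nonincreasing score, then $W\le2T$ and at most $2\sqrt{nT}$ edges are backward.*

*Proof.* Label the vertices by their positions. Let $c_k$ count the backward edges $j\to i$ with $i\le k<j$, so that $c_0=c_n=0$ and $W=\sum_kc_k$. Put $\delta_i=s_i-(n-i)=c_{i-1}-c_i$. Then $\sum_i\delta_i=0$ and $\sum_i(n-i)\delta_i=-W$, so (1) becomes
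$$T=W-\tfrac12\sum_i\delta_i^2.$$
If the scores are nonincreasing, then $\delta_{k+1}-\delta_k\le1$, and summation by parts gives
$$\sum_i\delta_i^2=\sum_{k=1}^{n-1}c_k(\delta_{k+1}-\delta_k)\le W.$$
Thus $W\le2T$. At most $n$ pairs have any given length, so $B$ backward edges have total length at least $\sum_{a=1}^Ba/n\ge B^2/(2n)$. This gives $B\le2\sqrt{nT}$. ∎

For $0<z<1$, the generating function of inversions satisfies
$$\sum_\pi z^{\mathrm{inv}(\pi)}=\prod_{a=1}^n\frac{1-z^a}{1-z}\le(1-z)^{-n}.\tag{3}$$
For real $u\ge0$, let $\mathcal C_u$ be the set of tournaments within $u$ edge reversals of some transitive tournament. There are at most $n^{2u}$ sets of at most $u$ pairs, and each reversal changes $b$ by one. Therefore
$$\sum_{G\in\mathcal C_u}z^{b(G)}\le(1-z)^{-n}(n^2/z)^u.\tag{4}$$

**Lemma 7.** *For $n\ge8$, $\;\mathbb E_Nb\le\Lambda^2n(1+L)$.*

*Proof.* By Lemma 6, $\mathbb P_N$ is supported on $\mathcal C_{2nL}$. Also $Z_N\ge1$ and $1-\sqrt q\ge p$. Jensen's inequality and (4) with $z=\sqrt q$ give
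$$h\,\mathbb E_Nb\le\log\mathbb E_Ne^{hb}\le n\log(1/p)+2nL(2\log n+h).$$
Since $h\ge2p$, we obtain $\mathbb E_Nb\le n\Lambda^2+4nL\Lambda\le\Lambda^2n(1+L)$. ∎

*Proof of Theorem 1(a).* Let $\rho_e=\mathbb P_N[x_e=-1]$. Proposition 4 gives $\mathbb P_N[S_e\le0]\le\theta^t$, and hence the bound $n^2\theta^t$.

It also gives $\rho_e\le\rho$. For $t\ge2$, the Chernoff bound then yields
$$\mathbb P_N[S_e\le0]\le\big(4\rho_e(1-\rho_e)\big)^{t/2}\le4\rho_e\theta^{t-2}.$$
For $t=1$ the left side equals $\rho_e$, so the final bound still holds. Summing over $e$, and using Lemma 7 and $\theta^{-2}\le1/(2\rho)\le\Lambda/2$, we get
$$\mathbb P_N[\tilde G\ne G^*]\le4\theta^{t-2}\,\mathbb E_Nb\le2\Lambda^3n(1+L)\theta^t\le3\Lambda^3\sqrt{n^2+nN}\,\theta^t.\qquad∎$$

### A.3 Proof of Theorem 1(b) and (c)

Lemmas 8 and 9 suffice when $L$ is small. For large $L$, we show that a typical retained graph has some triangle budget to spare (Lemma 11), and that nearby vertices have close scores (Lemma 10). Edges between such vertices can then be reversed without violating the constraint.

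Let $\varepsilon_t=\mathbb P[S_{12}<0]$, computed under the untruncated law.

**Lemma 8.** *If $n\ge8$ and $tI\le4\log n$, then $\varepsilon_t\gtrsim q\theta^t/\sqrt{\log n}\ge\theta^t/\Lambda$.*

*Proof.* We have $\mathbb P[S_{12}=y]=\theta^te^{hy}\Pr[\xi_t=y]$. Take $a=2+1/h$. Stirling's formula gives $\Pr[-a\le\xi_t<0]\gtrsim\min\{1,a/\sqrt t\}$, and $e^{-ha}=q/e$. Hence
$$\varepsilon_t\gtrsim q\theta^t\min\{1,a/\sqrt t\}.$$
Finally, $2p=\tanh h\ge h/(1+h)\ge1/a$, so $t\le\log n/p^2\le4a^2\log n$. ∎

**Lemma 9.** *Let $G$ have law proportional to $w(G)q^{b(G)}$, where $w\ge0$ is invariant under relabeling. Then the variables $x_{2a-1,2a}$, $1\le a\le n/2$, are independent, and each equals $-1$ with probability $\rho$.*

*Proof.* Exchange the labels $2a-1$ and $2a$. This bijection flips $x_{2a-1,2a}$. It preserves $w$, the other listed variables, and the number of backward edges outside this pair. So the probability of a sign pattern is proportional to $q$ raised to its number of minus signs. ∎

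The next proof uses random marks in the manner of the Edwards–Sokal coupling [ES88].

**Lemma 10.** *Let $1\le d<n$ and $y=p^2(d-1)/2$. For every $i\le n-d$,*
$$\mathbb P_N[s_i=s_{i+d}]\le\frac4{p^2d}.\tag{5}$$
*If $d\ge2$ and $D>0$, then*
$$\sum_{i=1}^{n-d}\mathbb P_N\big[|s_i-s_{i+d}|\ge D\big]\le\frac{2dn}D+ne^{-4y}+\frac{n(d+1)+4\,\mathbb E_Nb}{Dy}.\tag{6}$$

*Proof.* Put $j=i+d$ and $X=s_i-s_j$. Call a two-edge route *inner* if its middle vertex lies between $i$ and $j$, and *outer* otherwise. Given $G\sim\mathbb P_N$, mark the routes of sign $+1$ independently. The marking probability is $1-q$ for the single edge, $1-q^2$ for an inner route, and $0$ for an outer route. Routes of sign $-1$ stay unmarked. Let $m$ and $M$ be the numbers of marked and unmarked routes, and let $\mathcal H$ record $\mathcal F_{ij}$ and the set of marked routes.

In the joint weight of the graph and the marks, an unmarked route contributes the same factor for both signs. This factor is $q$ for the single edge, $q^2$ for an inner route, and $q$ for an outer route, which always has exactly one backward edge. By (2), it follows that
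$$\text{given }\mathcal H,\quad X\text{ has the law of }m+\xi_M\text{ conditioned on }|m+\xi_M|\ge r.\tag{7}$$

*The number of marks.* Let $J$ be the number of inner routes of sign $+1$, so that $J\ge\frac12\sum_{i<k<j}(x_{ik}+x_{kj})$. Since $q^2+(1-q^2)\rho=q$, we have $\mathbb E_N[\rho^m\mid G]\le q^J$. Proposition 4 then gives
$$\mathbb E_N\rho^m\le\theta^{2(d-1)}=e^{-I(d-1)}.$$
From $e^{-I}\le4\rho$ we get $\log(1/\rho)\le\log4+I$. Together with $p^2\le\min\{I/4,1/4\}$, this gives $y\log(1/\rho)\le I(d-1)/2$. By Markov's inequality,
$$\mathbb P_N[m\le y]\le\rho^{-y}e^{-I(d-1)}\le e^{-I(d-1)/2}\le e^{-4y}.\tag{8}$$

*Proof of (5).* In (7), either $r>0$ and $X\ne0$, or $r=0$ and the conditioning is vacuous. Lemma 5 and (8) therefore give
$$\mathbb P_N[X=0]\le\mathbb E_N\frac1{m+1}\le\frac1{1+y}+e^{-4y}\le\frac2{1+y}\le\frac4{p^2d}.$$

*Proof of (6).* The conditioning in (7) is symmetric about zero, so the first inequality of Lemma 5 also holds for $X$ given $\mathcal H$. Pairing the values $x$ and $-x$ yields
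$$\mathbb E_N[X\mid\mathcal H]\ge\mathbb E_N\Big[|X|\tanh\frac{|X|m}{M+1}\;\Big|\;\mathcal H\Big].$$
As $\tanh1>\frac12$, it follows that $\mathbb E_NX\ge\frac D2\,\mathbb P_N[|X|\ge D,\ Dm\ge M+1]$. If $Dm<M+1$, then $m\le y$ or $M+1>Dy$. Hence
$$\mathbb P_N[|X|\ge D]\le\frac{2\,\mathbb E_NX}D+e^{-4y}+\frac{\mathbb E_N[M+1]}{Dy}.$$

Now sum over $i$. The sum $\sum_i(s_i-s_{i+d})$ telescopes and is at most $dn$. Also $M\le d+b_i+b_j$, where $b_v$ counts the backward edges at $v$, and $\sum_vb_v=2b$. This proves (6). ∎

The next proof combines a switching with the Cauchy–Schwarz inequality. A related combination was used for edge counts in Ramsey graphs in [KSSS23].

**Lemma 11.** *If $n\ge8$ and $L\ge32\Lambda^2$, then $\max_k\mathbb P_N[T=k]=O(\Lambda^5/L)$.*

*Proof.* Call an edge $v\to w$ an *upset* if $s_v\le s_w$. Let $U$ be the number of upsets, and put $u=nL/(64\Lambda^2)$.

*There are many upsets.* By Lemma 6, a tournament whose backward edges all have length at most $L$ has $T\le nL^2=N$. Since $1\le L\le n/2$, at least $nL/4$ pairs have such a length. Hence
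$$Z_N\ge(1+q)^{nL/4}\ge e^{nL/(8\Lambda)}.$$
Every edge that is backward in a score order is an upset, so $\{U\le u\}\subseteq\mathcal C_u$. Apply (4) with $z=q$, using $\log\frac1{1-q}\le\Lambda$ and $\log(n^2/q)\le2\Lambda$:
$$\mathbb P_N[U\le u]\le\exp\Big(n\Lambda+\frac{nL}{32\Lambda}-\frac{nL}{8\Lambda}\Big)\le e^{-nL/(16\Lambda)}\le\frac{16\Lambda}L.\tag{9}$$

*Few scores coincide.* Let $n_a$ be the number of vertices of score $a$, and put $R=\sum_an_a^2$. By (5),
$$\mathbb E_NR\le n+2n\sum_{d=1}^{n-1}\frac4{p^2d}=O(n\Lambda^2).$$

*Switching.* Fix $k\le N$. Take a graph $G$ with $T(G)=k$, and reverse an upset $v\to w$ to obtain $G'$. By (1),
$$T(G')=k-\big(s_w(G)-s_v(G)+1\big)<N.$$
So $G'$ is retained, and $\mathbb P_N[G]\le q^{-1}\mathbb P_N[G']$. Moreover,
$$s_w(G')-s_v(G')=k-T(G')+1=:\Delta,$$
and $\Delta$ depends only on $k$ and $G'$. The number of pairs $(G,\,v\to w)$ that lead to a given $G'$ is thus at most
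$$\sum_an_a(G')\,n_{a+\Delta}(G')\le R(G').$$
Summing over all such pairs gives $\mathbb E_N[U\mathbf 1\{T=k\}]\le q^{-1}\mathbb E_NR$. Therefore
$$\mathbb P_N[T=k,\ U>u]\le\frac{\mathbb E_NR}{qu}=O(\Lambda^5/L).$$
Adding (9) completes the proof. ∎

*Proof of Theorem 1(b).* The hypothesis gives $tI\le4\log n$, and hence $t\le\Lambda^2$. It also gives $\theta^t\ge\Lambda^{60}/(n(1+L))$. By Lemma 8,
$$\varepsilon_t\gtrsim\frac{\Lambda^{59}}{n(1+L)}.\tag{10}$$
If $L<\Lambda^{55}$, then $n\varepsilon_t\gtrsim\Lambda^4$, and Lemma 9 gives
$$\mathbb P_N[\tilde G=G^*]\le(1-\varepsilon_t)^{\lfloor n/2\rfloor}=o(1).$$
It remains to find a directed triangle in $\tilde G$ when $L\ge\Lambda^{55}$, that is, when $N\ge n\Lambda^{110}$. Take $n$ large and set
$$D=L\Lambda^{-15},\qquad \ell=\lfloor L\Lambda^{-25}\rfloor.$$

*Step 1: choosing triples.* Call a pair $(i,j)$ *stable* if $\mathbb P_N[|s_i-s_j|\ge D]\le\Lambda^{-9}$. Stability is a property of the law and does not depend on the samples.

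For $\ell<d\le5\ell$, the parameter $y$ of Lemma 10 is at least $\Lambda^{28}/4$. By Lemma 7, the three terms on the right of (6) are $O(n\Lambda^{-10})$, $O(n\Lambda^{-28})$ and $O(n\Lambda^{-11})$. So only $O(n\ell/\Lambda)$ pairs with length in $(\ell,5\ell]$ are unstable.

Consider the triples
$$(i,\;i+d,\;i+2d+\ell),\qquad 1\le i\le n/2,\quad \ell<d\le2\ell.\tag{11}$$
They lie in $\{1,\dots,n\}$ because $5\ell\le n/2$. The three pairs of a triple have lengths in $(\ell,2\ell]$, $(2\ell,3\ell]$ and $(3\ell,5\ell]$. Any one of these pairs determines $i$ and $d$, so distinct triples share no pair. Let $\mathcal T$ be the set of triples whose three pairs are all stable. Then $|\mathcal T|\ge n\ell/4$.

*Step 2: stable pairs are almost independent.* Let $F$ be a set of at most six stable pairs. Let $\mathcal E_F$ be the event that every reorientation of the pairs in $F$ gives a graph with $T\le N$. This event depends only on the edges outside $F$.

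Suppose that $T\le N-7D$ and that $|s_i-s_j|<D$ for all $(i,j)\in F$. Reverse any subset of $F$ one edge at a time. Each reversal moves a score difference by at most $2$, so by (1) each raises $T$ by at most $D+10$. Since $6(D+10)\le7D$, the event $\mathcal E_F$ occurs. Lemma 11 and stability now give
$$\mathbb P_N[\mathcal E_F^c]\le O(D\Lambda^5/L)+6\Lambda^{-9}\le7\Lambda^{-9}=:\eta.$$

Given any orientation of the other edges for which $\mathcal E_F$ holds, the constraint is vacuous, and $x_F=(x_e)_{e\in F}$ has its untruncated law. For every sign pattern $z$ on $F$, we conclude that
$$(1-\eta)\,\mathbb P[x_F=z]\le\mathbb P_N[x_F=z]\le\mathbb P[x_F=z]+\eta\le(1+\eta\rho^{-6})\,\mathbb P[x_F=z].$$
Multiply these bounds over the $t$ samples and note that $t\eta\rho^{-6}\le7/\Lambda$. Every event $A$ determined by the orientations of $F$ in $G_1,\dots,G_t$ therefore satisfies
$$\mathbb P_N[A]=\big(1+O(1/\Lambda)\big)\,\mathbb P[A].\tag{12}$$

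*Step 3: second moment.* For $\tau=(i,k,j)\in\mathcal T$, define
$$A_\tau=\{S_{ik}>0,\ S_{kj}>0,\ S_{ij}<0\}.$$
On this event, $\tau$ is a directed triangle of $\tilde G$. Under $\mathbb P$, the events $A_\tau$ are independent with a common probability $\alpha$. We have $\alpha\ge\varepsilon_t/16$, because $\mathbb P[S_{12}>0]\ge\Pr[\xi_t>0]\ge\frac14$.

Let $V=\sum_{\tau\in\mathcal T}\mathbf 1_{A_\tau}$. Applying (12) to one triple and to two triples gives
$$\mathbb E_NV=(1+o(1))|\mathcal T|\alpha,\qquad \mathbb E_NV^2\le\mathbb E_NV+(1+o(1))|\mathcal T|^2\alpha^2.$$
By (10), $|\mathcal T|\alpha\gtrsim n\ell\varepsilon_t\gtrsim\Lambda^{34}\to\infty$. Chebyshev's inequality shows that $V>0$ with probability $1-o(1)$. ∎

*Proof of Theorem 1(c).* Use all the triples (11) with $\ell=\lfloor n/10\rfloor$. They give $\Omega(n^2)$ independent events $A_\tau$. By Lemma 8, each has probability at least $\varepsilon_t/16\ge n^{-2+\epsilon/2-o(1)}$. At least one of them occurs with probability $1-o(1)$. ∎

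### A.4 Proof of Theorem 3

*Part (a).* Consider the first insertion that produces a wrong list. The list before this step is correctly ordered, so it is a fixed list that does not depend on the data. A position $a$ places away from the correct one reverses a fixed set $F$ of $a$ pairs, and it can be chosen only if $\sum_{e\in F}S_e\le0$. For each inserted model and each $a\ge1$ there are at most two such positions. Proposition 4 and a union bound give
$$\mathbb P_N[\hat\pi_{\rm ins}\ne\pi^*]\le2n\sum_{a\ge1}\theta^{ta}=\frac{2n\theta^t}{1-\theta^t}.$$

Similarly, a ranking $\pi\ne\pi^*$ can maximize the likelihood only if the sum of $S_e$ over its inverted pairs is nonpositive. By Proposition 4 and (3),
$$\mathbb P_N[\hat\pi_{\rm MLE}\ne\pi^*]\le\sum_{\pi\ne\pi^*}\theta^{t\,\mathrm{inv}(\pi)}\le(1-\theta^t)^{-n}-1.$$

*Part (b).* Let $w(G)$ be the acceptance probability. Under a latent ranking $\pi$, a retained graph has law proportional to $w(G)q^{b_\pi(G)}$, where $b_\pi$ counts the edges that disagree with $\pi$. The normalizing constant does not depend on $\pi$, because $w$ is invariant under relabeling.

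For every $a\le n/2$, reveal to the estimator the unordered pair of models in positions $2a-1$ and $2a$. This can only increase the optimal success probability. Relabel so that these pairs are $\{2a-1,2a\}$. What remains unknown is a uniform vector $\omega\in\{\pm1\}^{\lfloor n/2\rfloor}$ that gives the order within each pair. Its posterior is proportional to
$$\prod_a\exp\big(h\,\omega_aS_{2a-1,2a}\big).$$

A posterior mode maximizes the probability of exact recovery, and it can be correct only if $\omega_aS_{2a-1,2a}\ge0$ for all $a$. By Lemma 9, applied in the true order, this event has probability $(1-\varepsilon_t)^{\lfloor n/2\rfloor}$. Lemma 8 gives $n\varepsilon_t\ge n^{\epsilon/2-o(1)}$, so the probability tends to zero. ∎
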